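\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Multi-Settlement Electricity Markets with Private Renewable Forecasts: Equilibrium Analysis and the Value of Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a two-stage market with recourse can gain over $T$ successive forward settlements when renewable forecasts are private. The recourse operator is given every forecast for free, while a forward bid need only depend on the price at the bidder's own bus. Suppose that costs are convex and public, real-time prices are capped, participants are risk-neutral price takers who may trade in both directions, and forecast errors are independent of everything known in advance. Then on every DC network, and for every joint distribution of forecasts, every competitive equilibrium comes within $O(1/T)$ of the operator's expected cost. If real-time marginal costs are $L$-Lipschitz, the gap is at most $2L\sigma^2/T^2$, where $\sigma^2$ is the total variance of the nodal forecasts. Both rates are tight on two buses. Private primary costs add at most logarithmic factors. Private information about the shape of the errors, however, can leave a gap for every $T$. Finally, we study $n$ strategic entities per bus, with smooth costs, bus-by-bus forward clearing and noisy announcements. With about $n^{1/6}$ settlements, every Nash equilibrium loses $O(n^{-1/3})$ per bus.
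\end{abstract}

\section{Introduction}

Slow power plants are scheduled before the output of wind and solar plants is known. Existing markets make this decision through a sequence of forward settlements, none of which models the uncertainty. Dahlin and Jain \cite{DJ} proposed a two-stage market in which the independent system operator (ISO) instead solves a stochastic program with recourse. They proved that it has an efficient sequential competitive equilibrium. Their motivation was that recourse can reach efficiencies which the multi-settlement structure cannot, but they did not measure the difference.

When the distribution of renewable output is common knowledge, as in \cite{DJ}, risk-neutral arbitrage removes the difference. It equates forward prices with expected real-time prices, and this is the optimality condition of the stochastic program. But the renewable plants in \cite{DJ} belong to the load serving entities (LSEs), and an owner knows more about its own plant than others do. Its real-time price then depends, through congestion, on forecasts that it does not have. Its bid responds only to the price at its own bus. Moreover, forward prices determine the dispatch, which changes the real-time prices that everyone is trying to predict.

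We determine the worst-case cost of these obstacles. The benchmark is as favorable to recourse as possible: an ISO that knows all private information. We say that the market has \emph{level forecasts} if private information shifts the distribution of net demand without changing its shape. Our results are as follows.

\begin{itemize}
\item With level forecasts, public convex costs and a price cap, every competitive equilibrium with $T$ settlements loses $O(1/T)$. If real-time marginal costs are $L$-Lipschitz, it loses at most $2L\sigma^2/T^2$ (Theorem~\ref{thm:main}). The bounds do not depend on the topology, the line limits, the number of scenarios or the correlation between buses. They hold up to logarithms when primary costs are also private (Theorem~\ref{thm:costs}).
\item Both rates are attained, up to constants, on two buses (Theorem~\ref{thm:lower}).
\item Level forecasts are needed. Any two error distributions that are not translates of each other can produce a loss that does not decrease with $T$ (Theorem~\ref{thm:shape}).
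\item In a finite game with many small strategic LSEs per bus, level forecasts, smooth costs, local forward clearing and noisy announcements, every Nash equilibrium is nearly efficient for suitable $T$ and noise (Theorem~\ref{thm:nash}).
\end{itemize}

The bound $2L\sigma^2/T^2$ has the form of Nesterov's bound for accelerated gradient descent \cite{Nes}, although nobody in the market runs an algorithm. It arises because a welfare loss forces two martingales to move in every settlement: the public estimate of real-time prices and the public estimate of the forecasts. Each has only a finite variance to spend.

\textbf{Related work.} \emph{Stochastic and multi-settlement markets:} Stochastic clearing is studied in \cite{PZP,DJ}, and it is compared with two settlements under supply function bidding in \cite{KZO}. That virtual bidding can substitute for stochastic clearing is a theme of \cite{KH,MBP}. Recent designs communicate uncertainty through state-contingent contracts \cite{Hub} or elicit it directly \cite{SMR}. We ask what ordinary nodal forward contracts already achieve.

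\emph{Information in prices:} Revealing equilibria go back to \cite{Gro,Rad}. Bids that cannot be conditioned on other prices are studied in linear-quadratic models in \cite{RY,Wit}. The closest work is \cite{NBG,DS,Ost}, where consensus is shown to imply agreement or aggregation by pairing price errors with an additive function of the signals. We use that idea. Ostrovsky \cite{Ost} proves that strategic traders aggregate information about ``separable'' securities in the limit. There the payoff is exogenous and no rate is given. The use of a martingale's variance to bound the time to agreement is due to Aaronson \cite{Aar}. Quantitative accuracy of agreement is obtained under substitutes or weak learning conditions in \cite{FNW,Col}, again for an exogenous target. Our examples adapt the chain and parity constructions of \cite{GP}. We know of no earlier tight welfare rate that holds for all equilibria and all distributions of forecasts in a market with production.

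\emph{Strategic foundations:} Repeated market games with private information appear in \cite{DGS}. Reny and Perry \cite{RP} construct a nearly efficient equilibrium of a large double auction with symmetric, affiliated information. Our strategic result covers every equilibrium and needs neither symmetry nor affiliation. It uses the principle that noise makes small players negligible \cite{FLP}.

\section{Electricity Market Model}

The network has $N$ buses, indexed by $i$. Let $Q\subset\R^N$ be the polytope of net injections that satisfy power balance and the DC line limits. We use only that $Q$ is nonempty, compact and convex. As in \cite{DJ}, all random variables live on a finite probability space. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$.

Each participant $j$, a generator or an LSE, is located at a bus $i(j)$ and observes a private signal $\theta_j$. The joint distribution of the signals is arbitrary. The net demand of $j$, load minus renewable output, is
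\[
u_j=m_j+\xi_j ,
\]
where the \emph{forecast} $m_j$ is a function of $\theta_j$ and $\xi_j$ is the error. Participant $j$ also has a primary plant, whose output $y_j\in[0,\bar y_j]$ is fixed before real time. Its cost $c_j$ is continuous and convex, and may depend on $\theta_j$. Costs are \emph{public} if they do not. We allow $\bar y_j=0$ and $u_j=0$.

Symbols without a subscript denote vectors of nodal totals, so that $m_i=\sum_{j:i(j)=i}m_j$ is the $i$th entry of $m$. We write $c(y)$ for $\sum_jc_j(y_j)$, and set
\[
\sigma_i^2=\operatorname{Var}(m_i),\qquad \sigma^2=\sum_i\sigma_i^2 .
\]

In real time, bus $i$ can supply $s_i\in\R$ through ancillary generation, demand response, blackouts and disposal. The combined cost $g_i(s_i)$ is public and convex, with slopes in $[0,\bar P]$. The cost of serving residual demand $z=u-y$ is
\[
V(z)=\min\Big\{\sum_ig_i(s_i)\;:\;s-z\in Q\Big\}.
\]
The real-time nodal prices are a subgradient $\lambda\in\partial V(u-y)\subset[0,\bar P]^N$. Unlike \cite{DJ}, we let LSEs resell energy and take forward positions of either sign.

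Let $\cG$ be the $\sigma$-field of everything that anyone knows before real time, including all signals. Define
\[
\bar V_\cG(z)=\E[V(z+\xi)\mid\cG],\qquad \bar V(z)=\E V(z+\xi).
\]
A recourse operator who knows $\cG$ attains the expected cost
\[
\text{(SPP)}\qquad J^*=\E\min_y\,[\,c(y)+\bar V_\cG(m-y)\,].
\]
The \emph{loss} of a $\cG$-measurable dispatch $y$ is $\Delta=\E[c(y)+V(u-y)]-J^*\geq0$. The following assumptions apply only where stated.

\begin{assumption}[Level forecasts]\label{as:level}
The vector of errors is independent of $\cG$.
\end{assumption}

The errors may be correlated with each other in any way, and so may the forecasts. We measure departures from Assumption~\ref{as:level} by
\[
\delta=\E\sup_z|\bar V_\cG(z)-\bar V(z)| .
\]
This is finite because $V$ is Lipschitz, and it is zero under Assumption~\ref{as:level}.

\begin{assumption}[Smooth recourse]\label{as:smooth}
Each $g_i$ has an $L$-Lipschitz derivative.
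\end{assumption}

A finite convex function has an $L$-Lipschitz gradient if and only if its conjugate is $1/L$-strongly convex \cite[Prop.~12.60]{RW}. The conjugate $V^*$ is $\sum_ig_i^*$ plus a support function. So under Assumption~\ref{as:smooth}, on any network, $V$ and $\bar V$ have $L$-Lipschitz gradients and $\bar V^*$ is $1/L$-strongly convex.

\section{Sequential Competitive Equilibrium and Efficiency}

There are $T$ forward settlements, with nodal price vectors $P_1,\dots,P_T$. Public information is a filtration $\cH_0\subset\dots\subset\cH_T\subset\cG$ such that $P_t$ is $\cH_t$-measurable. It may contain nothing but past prices.

In settlement $t$, participant $j$ submits a bid curve at its own bus. Its net purchase $x_{j,t}$ is therefore measurable with respect to a $\sigma$-field $\cF_{j,t}$, about which we assume only that
\[
\sigma(\theta_j,\cH_{t-1},P_{t,i(j)})\subset\cF_{j,t}\subset\cG .
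\]
The last settlement fixes the primary dispatch. With $i=i(j)$, the profit of $j$ is
\[
\lambda_i(y_j-u_j)-c_j(y_j)+\sum_t(\lambda_i-P_{t,i})\,x_{j,t}.
\]
A price taker who maximizes expected profit has an optimal purchase only if the conditional expected spread is zero. This leads to the following definition.

\begin{definition}\label{def:eq}
Prices, information and a dispatch form an \emph{$\varepsilon$-sequential competitive equilibrium} ($\varepsilon$-SCEq) if $\lambda\in\partial V(u-y)$ and, for every $j$ and $i=i(j)$,
\begin{enumerate}
\item[(i)] $\big|\E[\lambda_i\mid\cF_{j,t}]-P_{t,i}\big|\leq\varepsilon$ for every $t$;
\item[(ii)] $y_j$ is $\cF_{j,T}$-measurable and maximizes $P_{T,i}\,y_j-c_j(y_j)$.
\end{enumerate}
An SCEq is a $0$-SCEq.
\end{definition}

The tolerance $\varepsilon$ covers trading fees and price ticks. The definition omits forward market clearing on purpose. Our upper bounds thus hold under any clearing rule, including a deterministic DC optimal power flow in each settlement. We do not claim that bids can implement an exact SCEq in every instance. They do in the examples of Section~\ref{sec:limits}, and Section~\ref{sec:game} treats a game in which an equilibrium always exists.

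Fix an $\varepsilon$-SCEq and define
\[
\ell=\E[\lambda\mid\cG],\qquad \pi_t=\E[\lambda\mid\cH_t],\qquad B_t=\E[\bar V^*(\ell)-\bar V^*(\pi_t)].
\]
Jensen's inequality gives $B_t\geq0$. Under Assumption~\ref{as:smooth} it gives
\begin{equation}\label{eq:B}
B_t\geq\frac{1}{2L}\|\ell-\pi_t\|^2 .
\end{equation}
Let $K_j$ be the largest value of $|m_j-y'|$ over all states and all $y'\in[0,\bar y_j]$, and let $K=\sum_jK_j$.

The next lemma says that a loss forces both prices and beliefs about quantities to move in every settlement.

\begin{lemma}\label{lem:key}
Fix $0\leq t<T$. For each $j$, let $\hat y_j\in[0,\bar y_j]$ be $\sigma(\theta_j,\cH_t)$-measurable. Suppose that in every state $\hat y$ maximizes $\pi_t\cdot y-c(y)$ to within $\gamma$. Put
\[
b=m-\hat y,\qquad d_t=\E[b\mid\cH_{t+1}]-\E[b\mid\cH_t].
\]
Then
\begin{equation}\label{eq:key}
\Delta-\gamma-5\varepsilon K-2\delta+B_t\;\leq\;\sum_i\|\pi_{t+1,i}-\pi_{t,i}\|\,\|d_{t,i}\| .
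\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that each $X_j$ is $\cF_{j,s}$-measurable with $|X_j|\leq K_j$, and let $X$ be the vector of nodal totals. Condition (i) gives
\begin{equation}\label{eq:arb}
\big|\E[(\lambda-P_s)\cdot X]\big|\leq\varepsilon K .
\end{equation}

\emph{Step 1: the cost of the market.} Conditioning the subgradient inequality for $V$ on $\cG$ shows that $\ell\in\partial\bar V_\cG(m-y)$. We apply Fenchel's equality, then (\ref{eq:arb}) with $X_j=m_j-y_j$, and then condition (ii):
\begin{align*}
J^*+\Delta&=\E[c(y)+\ell\cdot(m-y)-\bar V_\cG^*(\ell)]\\
&\leq\E[c(y)+P_T\cdot(m-y)-\bar V_\cG^*(\ell)]+\varepsilon K\\
&\leq\E[c(\hat y)+P_T\cdot b-\bar V_\cG^*(\ell)]+\varepsilon K .
\end{align*}

\emph{Step 2: the cost of the planner.} For any dispatch $y'$, Fenchel's inequality and the choice of $\hat y$ give
\[
c(y')+\bar V_\cG(m-y')\geq c(y')+\pi_t\cdot(m-y')-\bar V_\cG^*(\pi_t)\geq c(\hat y)+\pi_t\cdot b-\bar V_\cG^*(\pi_t)-\gamma .
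\]
The expectation of the right side is thus at most $J^*$. Conjugation does not increase the uniform distance between two functions. So we may replace $\bar V_\cG^*$ by $\bar V^*$ in Steps 1 and 2 at a cost of $\delta$ each. Subtracting,
\begin{equation}\label{eq:mid}
\Delta+B_t\leq\E[(P_T-\pi_t)\cdot b]+\gamma+\varepsilon K+2\delta .
\end{equation}

\emph{Step 3: moving the trade to settlement $t+1$.} The position $m_j-\hat y_j$ is measurable with respect to both $\cF_{j,t+1}$ and $\cF_{j,T}$. Applying (\ref{eq:arb}) in both settlements gives
\[
\E[(P_T-\pi_t)\cdot b]\leq\E[a\cdot b]+2\varepsilon K,\qquad a=P_{t+1}-\pi_t .
\]

\emph{Step 4: passing to martingale increments.} A bus without participants has $b_i=0$, so consider a bus $i$ with a participant $j$. The variable $a_i$ is $\cH_{t+1}$-measurable, and $|\E[a_i\mid\cH_t]|\leq\varepsilon$ by (i). Hence
\[
\E[a\cdot b]\leq\E[a\cdot d_t]+\varepsilon K\leq\sum_i\|a_i\|\,\|d_{t,i}\|+\varepsilon K .
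\]
Since $a_i$ is also $\cF_{j,t+1}$-measurable,
\[
\|a_i\|^2=\E[(\lambda_i-\pi_{t,i})a_i]-\E[(\lambda_i-P_{t+1,i})a_i]\leq\E[(\pi_{t+1,i}-\pi_{t,i})a_i]+\varepsilon\|a_i\| .
\]
Thus $\|a_i\|\leq\|\pi_{t+1,i}-\pi_{t,i}\|+\varepsilon$. Finally, $\sum_i\|d_{t,i}\|\leq\sum_i\|b_i\|\leq K$. Substituting these bounds in (\ref{eq:mid}) proves (\ref{eq:key}).
\end{IEEEproof}

\subsection{Social Welfare Theorems}

\begin{theorem}\label{thm:main}
Suppose that costs are public and Assumption~\ref{as:level} holds. Then every SCEq with $T$ settlements satisfies
\begin{equation}\label{eq:slow}
\Delta\leq\frac{\bar P}{2T}\sum_i\sigma_i .
\end{equation}
If Assumption~\ref{as:smooth} also holds, then
\begin{equation}\label{eq:fast}
\Delta\leq\frac{2L}{T^2}\sum_i\sigma_i^2 .
\end{equation}
For an $\varepsilon$-SCEq, and without Assumption~\ref{as:level}, these bounds hold with $5\varepsilon K+2\delta$ added to the right side.
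\end{theorem}

\begin{IEEEproof}
In Lemma~\ref{lem:key}, let $\hat y_j$ be the smallest optimal output at price $\pi_{t,i(j)}$, so that $\gamma=0$. Costs are public, so $\hat y$ is $\cH_t$-measurable and $d_t=\E[m\mid\cH_{t+1}]-\E[m\mid\cH_t]$. Martingale increments are orthogonal, which gives
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T-1}\|d_{t,i}\|^2\leq\sigma_i^2,\qquad
\sum_{t=0}^{T-1}\|\pi_{t+1,i}-\pi_{t,i}\|^2\leq\operatorname{Var}(\lambda_i)\leq\frac{\bar P^2}{4}.
\end{equation}
Let $\Delta'=\Delta-\gamma-5\varepsilon K-2\delta$, which we may assume is positive. Sum (\ref{eq:key}) over $t$, drop $B_t\geq0$, and apply Cauchy--Schwarz at each bus. The result is $T\Delta'\leq(\bar P/2)\sum_i\sigma_i$, which is the first bound.

For the second bound, let
\[
e_t=\Delta'+\frac1{2L}\|\ell-\pi_t\|^2,\qquad v_t=\|d_t\|^2 .
\]
Orthogonality gives $\|\pi_{t+1}-\pi_t\|^2=2L(e_t-e_{t+1})$. By (\ref{eq:B}), (\ref{eq:key}) and Cauchy--Schwarz over the buses,
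\[
e_t^2\leq2L(e_t-e_{t+1})\,v_t .
\]
In particular $v_t>0$. Since $0<e_{t+1}\leq e_t$,
\[
\frac1{e_{t+1}}-\frac1{e_t}\geq\frac{e_t-e_{t+1}}{e_t^2}\geq\frac1{2Lv_t}.
\]
Summing over $t$ and using (\ref{eq:budget}),
\[
\frac1{\Delta'}\geq\frac1{e_T}\geq\frac1{2L}\sum_{t=0}^{T-1}\frac1{v_t}\geq\frac{T^2}{2L\sum_tv_t}\geq\frac{T^2}{2L\sum_i\sigma_i^2}.
\]
This is the second bound.
\end{IEEEproof}

The theorem has a consequence in the spirit of the congestion-free condition of \cite{DJ}. It places no restriction on congestion in real time.

\begin{corollary}\label{cor:free}
Suppose that costs are public and Assumption~\ref{as:level} holds. An SCEq has zero loss if the whole vector $P_T$ is $\cF_{j,T}$-measurable for every $j$. This is the case if the last settlement always has one price across all buses, or if bids can be conditioned on all nodal prices.
\end{corollary}

\begin{IEEEproof}
Repeat the last settlement $T'$ times, with prices $P_T$, private information $\cF_{j,T}$ and public information $\sigma(P_T)$. This is an SCEq with the same dispatch. Let $T'\to\infty$ in (\ref{eq:slow}).
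\end{IEEEproof}

With private costs, the market must learn entire supply curves, at prices that change from one settlement to the next. Monotonicity of these curves limits the damage. Let $Y_i=\sum_{j:i(j)=i}\bar y_j$ be the primary capacity at bus $i$.

\begin{theorem}\label{thm:costs}
Let the primary costs be arbitrary private convex functions, and let $r\geq0$ be an integer. The conclusions of Theorem~\ref{thm:main} hold with $\sigma_i$ replaced by $\sigma_i+(r+1)Y_i$, and with $2^{-r}\bar P\sum_iY_i$ added to each bound. Under Assumption~\ref{as:level}, taking $r=\lceil2\log_2T\rceil$ shows that every SCEq loses $O(T^{-1}\log T)$, or $O(T^{-2}\log^2T)$ if Assumption~\ref{as:smooth} also holds.
\end{theorem}

\begin{IEEEproof}
Let $h=2^{-r}\bar P$ and consider the price grid $\{kh:0\leq k<2^r\}$. Let $\hat y_j$ be the smallest optimal output at the largest grid price not exceeding $\pi_{t,i(j)}$. The two prices differ by at most $h$, so Lemma~\ref{lem:key} applies with $\gamma=h\sum_iY_i$.

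Fix a bus $i$. Let $S(k)$ be the sum of the smallest optimal outputs at this bus at price $kh$, and let $S(-1)=0$. The increments $Z_k=S(k)-S(k-1)$ are nonnegative and sum to at most $Y_i$. For a dyadic interval $I\subset\{0,\dots,2^r-1\}$, put $Z_I=\sum_{k\in I}Z_k$. There are $r+1$ dyadic levels, so $\sum_IZ_I^2\leq(r+1)Y_i^2$.

The nodal total $\hat y_i$ is a sum of at most $r+1$ of the $Z_I$, and $\cH_t$ determines which ones. Therefore
\[
\big(\E[\hat y_i\mid\cH_{t+1}]-\E[\hat y_i\mid\cH_t]\big)^2\leq(r+1)\sum_I\big(\E[Z_I\mid\cH_{t+1}]-\E[Z_I\mid\cH_t]\big)^2 .
\]
The $Z_I$ do not depend on $t$. So the expectations of the right side sum over $t$ to at most $(r+1)^2Y_i^2$. By the triangle inequality,
\[
\sum_t\|d_{t,i}\|^2\leq\big(\sigma_i+(r+1)Y_i\big)^2 .
\]
Use this in place of the first bound in (\ref{eq:budget}). The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{IEEEproof}

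\section{Limits of the Multi-Settlement Market}\label{sec:limits}

\subsection{Tightness of the Rates}

One congested line is enough to make the market as slow as Theorem~\ref{thm:main} allows.

\begin{theorem}\label{thm:lower}
For every $T\geq1$ and $L\in[1,T]$, there is a two-bus market with public costs, $\bar P=2$ and $\sigma_1,\sigma_2\leq6$ that satisfies Assumptions~\ref{as:level} and~\ref{as:smooth} and has an SCEq with
\[
\Delta\geq\frac{L}{6T^2}.
\]
This SCEq is implemented by bids, with each settlement cleared by a deterministic DC optimal power flow.
\end{theorem}

Thus (\ref{eq:fast}) is tight up to a constant factor, and the choice $L=T$ shows the same for (\ref{eq:slow}).

\begin{IEEEproof}
\emph{The market.} Each bus has one participant, and the line has limit $8$. Both buses have $g_i'(s)=\min\{\max\{Ls,0\},2\}$. The only primary plant is at bus 1. Its marginal cost is $1/4$ on $[0,2]$ and $3/4$ on $[2,4]$.

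Put $\rho=L/(2T)\leq1/2$. Let $a_0=0$ and $a_r=4+r/T$ for $1\leq r\leq T+1$. Draw a uniform sign $\zeta$ and, independently, an index $k\in\{0,\dots,T\}$. The index $0$ has weight $\rho$, and every other index has weight $1$. Let $k_1$ be the odd member of $\{k,k+1\}$ and $k_2$ the even member. The forecasts are
\[
m_1=\zeta a_{k_1},\qquad m_2=-\zeta a_{k_2},
\]
and each participant observes only its own. Then $|m_i|\leq6$. The sum $m_1+m_2$ equals $\zeta a_1$ if $k=0$, and $\zeta(-1)^k/T$ otherwise.

Independently of $(\zeta,k)$, the error is $(2+1/L,\,1/L)$ or $(-30,30)$ with equal probability. In the first case, for any output $y\in[0,4]$, equal supply at the two buses needs a flow of at most $7$. The line is then slack and both prices are $1+\phi$, where $\phi$ is $L(m_1+m_2+2-y)/2$ truncated to $[-1,1]$. In the second case the prices are $(0,2)$. Hence
\[
\ell=\Big(\frac12+\frac\phi2,\;\frac32+\frac\phi2\Big).
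\]

\emph{The equilibrium.} Take $y=2$ in every state. Then $\phi=\zeta$ if $k=0$, and $\phi=\zeta(-1)^k\rho$ otherwise. Let $\cH_t$ be generated by the first $t$ price vectors, and define $P_{t,i}=\E[\lambda_i\mid m_i,\cH_{t-1}]$. Condition (i) holds by construction.

We claim that after $t$ settlements $(\zeta,k)$ is public if $k>T-t$, while all prices so far equal $(1/2,3/2)$ if $k\leq T-t$. This is trivial for $t=0$. Suppose that it holds for some $t<T$. On the event $k\leq T-t$, consider a participant whose forecast has magnitude $a_r$.
\begin{itemize}
\item If $r=0$, it knows that $k=0$ but does not know $\zeta$. Its expectation of $\phi$ is zero.
\item If $1\leq r\leq T-t$, it knows $\zeta$ and that $k\in\{r-1,r\}$. The weighted values of $\phi$ at these two indices cancel, so its expectation is again zero.
\item If $r=T-t+1$, it deduces that $k=T-t$. Its price moves by $\zeta(-1)^k\rho/2$, which reveals $(\zeta,k)$.
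\end{itemize}
This proves the claim. In particular $|P_{T,1}-1/2|\leq\rho/2\leq1/4$ in every state, so $y=2$ satisfies (ii).

To implement these prices, each participant bids a horizontal curve at its own expectation. Since $P_{t,1}<P_{t,2}$ always, the ISO schedules the line at its limit in every settlement, and the nodal prices equal the bids.

\emph{The loss.} If $k=0$, then $\phi=\zeta$ for all $y\in[0,4]$. The planner saves $1/2$ by choosing $y=4$ when $\zeta=1$ and $y=0$ when $\zeta=-1$. Therefore
\[
\Delta\geq\frac12\cdot\frac{\rho}{T+\rho}\geq\frac{L}{6T^2},
\]
as claimed.
\end{IEEEproof}

\subsection{Private Information about Risk}

The term $\delta$ in Theorem~\ref{thm:main} cannot be dropped, even on one bus with independent signals.

\begin{theorem}\label{thm:shape}
Let $\mu_0,\mu_1$ be finitely supported distributions on $\R$ that are not translates of each other. There is a one-bus market with public costs, two LSEs and one generator that satisfies Assumption~\ref{as:smooth} and has the following properties. The LSEs observe independent fair bits. Given the bits, their net demands are independent, with distribution $\mu_0$ for bit $0$ and a fixed translate of $\mu_1$ for bit $1$. For every $T$ there is an SCEq with the same positive loss.
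\end{theorem}

\begin{IEEEproof}
Let $M_0,M_1$ be the moment generating functions. The function $\alpha^{-1}\log(M_1(\alpha)/M_0(\alpha))$ is not constant on $\alpha>0$, since otherwise the distributions would be translates. Translating $\mu_1$ adds a constant to this function. After a suitable translation there are thus $\alpha,\beta>0$ with
\[
w_1:=\frac{M_1(\alpha)}{M_0(\alpha)}>1>\frac{M_1(\beta)}{M_0(\beta)}=:w_2 .
\]
Let $g'(s)=A_1e^{\alpha s}+A_2e^{\beta s}$ on a compact interval that contains every value of $u_1+u_2-y$ with $y\in[0,2]$. Extend $g'$ continuously by constants.

Suppose that $y=1$ and that $k$ of the two bits equal $1$. The expected real-time price is then $F_k=A_1'w_1^k+A_2'w_2^k$, where $A_1',A_2'$ are fixed positive multiples of $A_1,A_2$. Choose $A_1,A_2>0$ so that $A_1'(w_1^2-1)=A_2'(1-w_2^2)$. Then $F_0=F_2$, and strict convexity in $k$ gives $F_1<F_0$.

Whatever its bit, each LSE expects the price $p=(F_0+F_1)/2$, and so does the uninformed generator. Give the generator the cost $py^2/2$ on $[0,2]$. The constant prices $P_t=p$ and the output $y=1$ form an SCEq for every $T$, implemented by horizontal LSE bids at $p$. But $F_k\neq p=c'(1)$ for every $k$, so the planner does strictly better for every pair of bits.
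\end{IEEEproof}

\section{Dispatch Game and Nash Equilibria}\label{sec:game}

We now let LSEs take account of their effect on prices, on the dispatch and on what others learn. Each bus has $n$ LSEs, each of weight $1/n$, so that nodal quantities are averages. Primary plants are not strategic. Their output is measured from a public baseline, and bus $i$ has a public cost $c_i$ on $[-M,M]$, where $M\geq2$ is an integer.

\begin{assumption}\label{as:game}
Each LSE has $|m_j|\leq1$ and $|\xi_j|\leq1$. Each $c_i$ is convex, with an $L$-Lipschitz derivative that takes values in $[0,\bar P]$. For every $m\in[-1,1]^N$, the minimum
\[
\Phi(m)=\min_y\,[c(y)+\bar V(m-y)]
\]
is attained at some $y^\circ(m)\in[-M+2,M-2]^N$.
\end{assumption}

Fix $T\geq2$ and $\eta\in(0,1]$. The game is as follows.
\begin{enumerate}
\item In settlement $t$, each LSE $j$ chooses a cumulative forward position $X_{j,t}\in[-M,M]$ that is a multiple of $1/n$. Initially $X_{j,0}=0$.
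\item Each bus is cleared against its own primary supply. The schedule $y_{t,i}$ is the average position at bus $i$, and the price is $P_{t,i}=c_i'(y_{t,i})$.
\item The ISO announces each $y_{t,i}$ plus independent noise, uniform on the multiples of $n^{-2}$ in $[-\eta,\eta]$. Until trading ends, an LSE sees only its signal, its own actions and the announcements.
\item The dispatch is $y_T$, and the real-time market clears on the network at $\lambda=\nabla V(u-y_T)$.
\end{enumerate}
The payoff of LSE $j$ at bus $i$, per unit of weight, is
\begin{equation}\label{eq:pay}
\lambda_i(X_{j,T}-u_j)-\sum_tP_{t,i}(X_{j,t}-X_{j,t-1}).
\end{equation}
The game is finite, so it has a Nash equilibrium in mixed strategies.

\begin{theorem}\label{thm:nash}
Under Assumptions~\ref{as:level}--\ref{as:game}, every Nash equilibrium satisfies
\[
\frac\Delta N\leq C\Big(\frac1{T^2}+\eta+\frac{T^2}{n\eta}\Big),
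\]
where $C$ depends only on $L$, $M$ and $\bar P$. For $n\geq2$, $T=\lceil n^{1/6}\rceil$ and $\eta=n^{-1/3}$, the loss per bus is $O(n^{-1/3})$, uniformly over networks and distributions of signals.
\end{theorem}

\begin{IEEEproof}
Fix an equilibrium. Let $\cH_t$ be generated by the first $t$ announcements, and let $\bar m_t=\E[m\mid\cH_t]$. Fix $t\in\{1,\dots,T\}$, and write $y^\circ=y^\circ(\bar m_{t-1})$ and $P^\circ=\nabla c(y^\circ)$. Consider the following deviation by LSE $j$ at bus $i$. It plays as before until settlement $t$, moves there to the grid point nearest to
\[
\hat X_j=y_i^\circ+m_j-\E[m_j\mid\cH_{t-1}]\in[-M,M],
\]
and holds that position. After histories of probability zero it acts arbitrarily.

\emph{Step 1: one LSE has little influence.} Couple the equilibrium play with the deviating play, using the same signals, errors and private randomization. While the announcements agree, all other LSEs act identically. The schedules then differ only at bus $i$, and by at most $2M/n$. The noise takes at least $\eta n^2$ values, so the next announcements can be coupled to agree except with probability $2M/(n\eta)$. All announcements therefore agree except with probability $2MT/(n\eta)$. When they do, each price in (\ref{eq:pay}) differs between the two plays by at most $2ML/n$.

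The payoff (\ref{eq:pay}) has $T+1$ terms. Each is a price in $[0,\bar P]$ times a quantity of magnitude at most $2M$. Hence we may evaluate the deviation along the equilibrium play, at equilibrium prices and without rounding, with an expected error of at most $\epsilon_1=C_1T^2/(n\eta)$. Here $C_1$ depends only on $L$, $M$ and $\bar P$.

No deviation is profitable. Sum over the LSEs with their weights, and put $\hat y=y^\circ+m-\bar m_{t-1}$. This gives
\begin{equation}\label{eq:regret}
\E\Big[\lambda\cdot(\hat y-y_T)-P_t\cdot(\hat y-y_t)+\sum_{s>t}P_s\cdot(y_s-y_{s-1})\Big]\leq N\epsilon_1 .
\end{equation}

\emph{Step 2: comparison with the planner.} Note that $m-\hat y=\bar m_{t-1}-y^\circ$ and $\ell=\nabla\bar V(m-y_T)$. Convexity of $\bar V$, together with convexity and smoothness of $c$, gives
\begin{align*}
\bar V(m-y_T)-\bar V(\bar m_{t-1}-y^\circ)&\leq\ell\cdot(\hat y-y_T),\\
c(y_s)-c(y_{s-1})&\leq P_s\cdot(y_s-y_{s-1})-\tfrac1{2L}|P_s-P_{s-1}|^2\qquad(s>t),\\
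c(y_t)-c(y^\circ)&\leq P_t\cdot(y_t-y^\circ)-\tfrac1{2L}|P_t-P^\circ|^2 .
\end{align*}
The function $\Phi$ is convex, so $\E\Phi(\bar m_{t-1})\leq\E\Phi(m)=J^*$. Adding the inequalities and using (\ref{eq:regret}),
\begin{equation}\label{eq:gamekey}
\Delta+\frac1{2L}\Big(\|P_t-P^\circ\|^2+\sum_{s>t}\|P_s-P_{s-1}\|^2\Big)\leq N\epsilon_1+\E[P_t\cdot(m-\bar m_{t-1})].
\end{equation}

\emph{Step 3: a recursion.} Let $d_t=\bar m_t-\bar m_{t-1}$ and $v_t=\|d_t\|^2$, so that $\sum_tv_t\leq N$. Each coordinate of $P_t$ is within $L\eta$ of an $\cH_t$-measurable variable. Therefore
\[
\E[P_t\cdot(m-\bar m_t)]\leq2NL\eta,\qquad \E[P_{t-1}\cdot d_t]\leq2NL\eta\quad(t\geq2).
\]
Define the nonincreasing sequence
\[
e_t=\Delta-N\epsilon_1-4NL\eta+\frac1{2L}\sum_{s>t}\|P_s-P_{s-1}\|^2 .
\]
For $t=1$ we have $\E[P_1\cdot d_1]=\E[(P_1-P^\circ)\cdot d_1]\leq\|P_1-P^\circ\|^2/(2L)+Lv_1/2$. So (\ref{eq:gamekey}) gives $e_1\leq LN/2$. For $t\geq2$ it gives
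\begin{equation}\label{eq:rec}
e_t\leq\E[(P_t-P_{t-1})\cdot d_t]\leq\sqrt{2L(e_{t-1}-e_t)\,v_t}.
\end{equation}

\emph{Step 4: solving the recursion.} Suppose that $e_T>0$, and put $R=LN/e_T$. For $k\geq0$, let $T_k$ be the number of $t\geq2$ for which both $e_{t-1}$ and $e_t$ lie in $[2^ke_T,2^{k+1}e_T)$. Sum (\ref{eq:rec}) over these $t$ and apply Cauchy--Schwarz. This gives $T_k2^ke_T\leq\sqrt{2L\,2^ke_T\,N}$, that is, $T_k\leq\sqrt{2R}\,2^{-k/2}$.

Every other step moves to a lower interval. There are at most $\log_2(e_1/e_T)\leq\log_2(R/2)\leq\sqrt R$ such steps. Hence $T-1\leq6\sqrt R$, or $e_T\leq36LN/(T-1)^2$. This bound also holds when $e_T\leq0$. Since $\Delta=e_T+N\epsilon_1+4NL\eta$, the theorem follows.
\end{IEEEproof}

\section{Conclusions}

With convex costs and risk-neutral price takers, the value of recourse depends on what the owners of renewable plants know privately. If they know the level of their output, nodal forward trading recovers the fully informed stochastic dispatch on every network. With public costs the worst-case gap is of order $1/T$, and of order $1/T^2$ when recourse costs are smooth. If they know the shape of their errors, additional settlements may recover nothing. This is the case in which a market that collects probabilistic forecasts can keep a lasting advantage.

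We have not shown that the logarithms in Theorem~\ref{thm:costs} or the exponent in Theorem~\ref{thm:nash} are optimal. Strategic bidding with scheduled forward flows, private real-time costs and risk aversion remain open.

\end{document}
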